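# A One-Step Drift Proof of the Asymptotic Optimality of the Twofold Resource Allocation Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Twofold Resource Allocation Automaton* (TRAA) of Granmo and Oommen learns to divide a resource between two materials from binary feedback. Its main guarantee is that the expected long-run allocation tends to the optimum as the resolution $N$ grows. The original proof computes the stationary distribution of a Markov chain and bounds it by a geometric envelope. We prove the theorem, for the same chain, from the expected one-step change of a single exponential function of the state. We assume only that the success probabilities are nonincreasing and that the optimum is unique. The same inequality shows that, after a number of steps of order $N^2$, an error of any fixed size has probability exponentially small in $N$. We also give a short proof of the conditional guarantee for the hierarchy (H-TRAA): if every node is in balance, the overall allocation is optimal.

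**Index Terms**—Learning automata, nonlinear knapsack problems, resource allocation, drift analysis.

## 1 Introduction

### 1.1 Motivation

Suppose that a crawler divides its polls between two webpages. The more often it visits a page, the less likely a visit is to reveal something new. The crawler does not know these probabilities and sees only whether each visit succeeds.

The TRAA [3] handles such problems by a random walk on $N$ candidate allocations. On either side of the optimum, the walk is pushed toward it. The difficulty in proving optimality is that the walk slows down near the ends of its range, where it moves with probability only $O(1/N)$. It might therefore linger far from the optimum. We show that this slowdown costs a factor of order $N$, whereas the push toward the optimum gains a factor exponential in $N$. One inequality captures both effects.

### 1.2 Formal Problem Formulation

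In the *Stochastic Nonlinear Fractional Equality Knapsack Problem* there are $n$ materials, each with an unknown nonincreasing function $p_i:[0,1]\to[0,1]$. When the amount of material $i$ is $x_i$, an access to that material succeeds with probability $p_i(x_i)$. The task is to

$$
\text{maximize } f(\vec x)=\sum_{i=1}^n\int_0^{x_i}p_i(u)\,du
\quad\text{subject to}\quad \sum_{i=1}^n x_i=1,\quad x_i\ge 0. \tag{1}
$$

A general capacity $c$ reduces to this case on replacing $p_i(u)$ by $p_i(cu)$. If the $p_i$ are strictly decreasing, as in the formulation of [3], then $f$ is strictly concave and the solution is unique.

### 1.3 State of the Art

The TRAA descends from Oommen's scheme for stochastic point location [7] and from the knapsack game of Granmo et al. [4]. Yazidi and Hammer [8] and Yazidi, Hammer, and Jonassen [9] later treated Problem (1) with continuous and two-timescale automata, which are different algorithms.

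For the TRAA itself, the only earlier proof we know is that of [3, Theorem 1]. It solves the stationary equations row by row and rewrites the solution as products anchored at the two states nearest the optimum. It then bounds these products by a geometric envelope, considers three positions of the optimum, and uses continuity to evaluate limits of ratios of transition probabilities.

We instead use the exponential drift method of Hajek [5]. Bounding an exponential moment by a linear recursion and then applying Markov's inequality is his technique. Our part is to observe that it suits the TRAA, because the slowdown factors out of the drift. We carry out the calculation in full and invoke no theorem from [3] or [5].

### 1.4 Contributions of This Paper

1. We prove the asymptotic optimality of the TRAA chain for nonincreasing $p_1,p_2$ with a unique optimum (Theorem 1). The proof needs no stationary equations, product formula, envelope, or continuity.
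2. Under the same assumptions, the same inequality gives a finite-time bound (Corollary 1).
3. We shorten the proof that balance at every node of the H-TRAA implies global optimality (Theorem 2).

### 1.5 Paper Organization

Section 2 describes and analyzes first the TRAA and then the hierarchy. Section 3 concludes.

## 2 The TRAA and Its Hierarchy

### 2.1 Overview of the Proof

Fix a level $y$ below the optimum, and charge the walk a penalty that grows exponentially with the number of states by which it falls short of $y$. Below $y$, each step reduces the expected penalty by a fraction at least of order $1/N$. Above $y$, the penalty is bounded. The long-run expected penalty is therefore $O(N)$, which leaves only exponentially small probability for the states well below $y$. Symmetry handles the other side.

### 2.2 Details of the TRAA

#### 2.2.1 Design of the TRAA

Let $n=2$. For $j\in\{1,\dots,N\}$, put $q_j=j/(N+1)$ and $r_j=1-q_j$. In state $s(t)=j$, the automaton proposes the allocation $[x_1(t),x_2(t)]=[q_j,r_j]$.

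As in the analysis of [3], the scheduler is modeled as accessing material 1 with probability $q_j$ and material 2 with probability $r_j$. A success of material 1 raises the state with probability $r_j$. A success of material 2 lowers it with probability $q_j$. Moves out of $\{1,\dots,N\}$ are suppressed. Thus $s(t)$ is the Markov chain of [3, Eqs. (4)–(8)], which steps up and down with the respective probabilities

$$
h_j^+=q_jr_j\,p_1(q_j)\quad(j<N),\qquad
h_j^-=q_jr_j\,p_2(r_j)\quad(j>1), \tag{2}
$$

where $h_N^+=h_1^-=0$, and otherwise stays put.

Every state has holding probability at least $1/2$. The distribution of a finite Markov chain with positive holding probabilities converges from every start, since each closed class is aperiodic [6]. We use this textbook fact only to write $\lim_{t\to\infty}$ in place of $\limsup_{t\to\infty}$.

#### 2.2.2 Analysis of the TRAA

We begin with the usual tangent inequality for a concave function.

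**Lemma 1.** *If the $p_i$ are nonincreasing, then any two feasible allocations $\vec x,\vec x\,'$ satisfy*

$$
f(\vec x\,')-f(\vec x)\le\sum_{i=1}^n p_i(x_i)\,(x_i'-x_i).
$$

**Proof.** By monotonicity, $\int_a^b p_i(u)\,du\le p_i(a)(b-a)$ for either order of $a$ and $b$. Sum over $i$. □

**Theorem 1.** *Let $p_1,p_2:[0,1]\to[0,1]$ be nonincreasing, and let Problem (1) have the unique solution $[x_1^*,1-x_1^*]$. Then, from any initial state, the chain (2) satisfies*

$$
\lim_{N\to\infty}\lim_{t\to\infty}E\,|x_1(t)-x_1^*|=0 .
$$

*In particular, the TRAA is asymptotically optimal: $\lim_{N\to\infty}\lim_{t\to\infty}E[x_1(t)]=x_1^*$.*

**Proof.** Fix $\varepsilon>0$ and put $y=x_1^*-\varepsilon$. We bound the probability that $x_1(t)\le x_1^*-2\varepsilon$. We may assume $y>0$, since otherwise this event is empty.

The allocation $[y,1-y]$ is strictly worse than the optimum, so Lemma 1 gives $p_1(y)>p_2(1-y)$. Choose $\theta>1$, independently of $N$, such that

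$$
\gamma:=p_1(y)-\theta\,p_2(1-y)>0 .
$$

Let $N$ be large enough that $y\le q_N$, and define the penalty

$$
Z_t=\theta^{(N+1)y-s(t)} .
$$

A step up divides $Z_t$ by $\theta$, and a step down multiplies it by $\theta$. Hence

$$
E[Z_{t+1}-Z_t\mid s(t)=j]=-(1-\theta^{-1})\,(h_j^+-\theta h_j^-)\,Z_t. \tag{3}
$$

If $q_j<y$, then $j<N$, and the monotonicity of $p_1$ and $p_2$ gives

$$
h_j^+-\theta h_j^-\ \ge\ \gamma\,q_jr_j\ \ge\ \frac{\gamma}{2(N+1)} .
$$

If $q_j\ge y$, then $Z_t\le1$, and so $Z_{t+1}\le\theta$. With $\kappa=(1-\theta^{-1})\gamma/2\in(0,1)$, the two cases yield

$$
E[Z_{t+1}]\le\Big(1-\frac{\kappa}{N+1}\Big)E[Z_t]+\theta. \tag{4}
$$

Therefore $\lim_t E[Z_t]\le\theta(N+1)/\kappa$. The event $x_1(t)\le x_1^*-2\varepsilon$ forces $Z_t\ge\theta^{\varepsilon(N+1)}$, so Markov's inequality gives

$$
\lim_{t\to\infty}\Pr[x_1(t)\le x_1^*-2\varepsilon]\ \le\ \frac{\theta(N+1)}{\kappa\,\theta^{\varepsilon(N+1)}}\ \xrightarrow[N\to\infty]{}\ 0. \tag{5}
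$$

Interchanging the materials replaces $j$ by $N+1-j$ and preserves the form of (2). The same conclusion thus holds for the event $x_1(t)\ge x_1^*+2\varepsilon$. Outside these two events the error $|x_1(t)-x_1^*|$ is below $2\varepsilon$, and it never exceeds 1. Since $\varepsilon$ is arbitrary, the theorem follows. □

Inequality (4) holds at every step, so it also bounds the waiting time.

**Corollary 1.** *Under the assumptions of Theorem 1, for each $\varepsilon>0$ there are constants $A,b>0$, depending only on $\varepsilon,p_1,p_2$, such that*

$$
\Pr\big[\,|x_1(t)-x_1^*|\ge2\varepsilon\,\big]\le e^{-bN}
$$

*for all sufficiently large $N$, all $t\ge AN^2$, and every initial state.*

**Proof.** Since $Z_0\le\theta^{N+1}$, iterating (4) gives

$$
E[Z_t]\le e^{-\kappa t/(N+1)}\,\theta^{N+1}+\theta(N+1)/\kappa .
$$

The first term is at most 1 once $t\ge(N+1)^2(\ln\theta)/\kappa$. Markov's inequality then bounds the lower tail by $(1+\theta(N+1)/\kappa)\,\theta^{-\varepsilon(N+1)}$. The upper tail is symmetric. □

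**Remarks.**

1. The proof covers $x_1^*\in\{0,1\}$, discontinuous $p_i$, and $p_i$ that vanish on an interval. If the optimum is not unique, the optimal values of $x_1$ form an interval. Applying the two halves of the proof at its endpoints shows that the expected distance to that interval tends to zero in the same double limit.

2. The envelope in [3] requires $h_k^-/h_{k-1}^+<1$ for every state $k\ge2$ below the optimum. This can fail near the boundary. For $p_1(u)=p_2(u)=1-u/4$, we have $x_1^*=1/2$, but $h_2^-/h_1^+\to3/2$. The cause is that the ratio involves two states, whose factors $q_kr_k$ and $q_{k-1}r_{k-1}$ do not cancel. That argument can be repaired by removing these factors from the stationary probabilities and working at a fixed distance from the optimum. The issue does not arise in (3), which compares two moves out of the *same* state.

### 2.3 Details of the H-TRAA

#### 2.3.1 Design of the H-TRAA

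The H-TRAA places the $n$ materials at the leaves of a binary tree. Identify each node with the set $S$ of materials below it. A TRAA at each internal node divides the capacity $c_S=\sum_{i\in S}x_i$ between the node's two children.

Following [3, Eqs. (22)–(23)], the marginal value of a leaf is $m_{\{i\}}=p_i(x_i)$, and that of an internal node is

$$
m_S=\frac1{c_S}\sum_{i\in S}x_i\,p_i(x_i).
$$

This definition presupposes $c_S>0$, which holds for every allocation the H-TRAA produces. Call an internal node *balanced* if its two children have equal marginal values. This is the local optimality condition in [3, Theorem 2].

#### 2.3.2 Analysis of the H-TRAA

The following proof rests on the same averaging observation as the induction in [3].

**Theorem 2.** *Let the $p_i$ be nonincreasing, and let $\vec x$ be a feasible allocation at which every internal node has positive capacity and is balanced. Then $\vec x$ solves Problem (1).*

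**Proof.** The marginal value of an internal node is a weighted average of those of its children, so balance makes all three equal. The marginal value is therefore constant on the tree, and $p_i(x_i)=\lambda$ for some $\lambda$ and all $i$. By Lemma 1, every feasible $\vec x\,'$ satisfies

$$
f(\vec x\,')-f(\vec x)\le\lambda\sum_{i}(x_i'-x_i)=0. \qquad\square
$$

## 3 Conclusions and Further Work

For nonincreasing success probabilities with a unique optimum, the asymptotic optimality of the TRAA chain follows from the single recursion (4). That recursion also gives a finite-time guarantee.

Two limitations of the original theorems remain. First, the scheduler is represented by the random accesses in (2), and a deterministic deadline scheduler would need its own analysis. Second, Theorem 2 assumes that the nodes are balanced. It does not show that they approach balance when all levels learn at once. The corresponding question is also left open for a different hierarchical scheme in [1]. Since the H-TRAA is run in this simultaneous mode in applications such as constrained sampling [2], a drift inequality for the whole tree would be worth finding.
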